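# A SHORT PROOF THAT PERIODIC FORECAST HORIZON OPTIMA ARE AVERAGE OPTIMAL UNDER UNIFORM ERGODICITY OR DISCOUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hopp, Bean and Smith showed that limit points of finite horizon optimal strategies in a non-homogeneous Markov decision process are average optimal, provided that rewards are bounded and the product of the discount factor and a uniform coefficient of ergodicity is less than one. We prove this theorem, under the same hypotheses, by comparing two strategies in a single finite horizon problem. The proof uses no auxiliary results. It also bounds the shortfall in total reward by one constant for all horizons.

---

An infinite horizon problem with time-varying data is usually approached through longer and longer truncations. Hopp, Bean and Smith [1986] call a limit point of the resulting solutions *periodic forecast horizon* (PFH) optimal. Such a strategy need not maximize average reward. Their main result, Theorem 7, states that it does when rewards are bounded and $\alpha a_0<1$, where $\alpha$ is the discount factor and $a_0$ is a coefficient of ergodicity.

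Their proof estimates forward products of stochastic matrices and deduces that certain relative value functions converge uniformly. It then passes to the limit along a subsequence of horizons, and exchanges policies one stage at a time by the principle of optimality.

Later work has taken other routes. Bean, Smith and Lasserre [1990] extend the theorem to denumerable state spaces. Park, Bean and Smith [1993] convert the undiscounted problem to an equivalent discounted one and study the convergence of optimal average values. Wachs, Schochetman and Smith [2011] pass to a deterministic problem whose states are probability distributions. There they obtain average optimality from modified forms of the efficiency and reachability conditions used by Schochetman and Smith [1998]. Stettner [2025] solves a sequence of infinite horizon Bellman equations by contraction in the span seminorm.

The proof given here needs no transformed problem, optimality equation or limiting value function. Over any given initial period, a PFH optimal strategy coincides with the solution to some longer finite horizon problem. A competitor may switch to that solution at the end of the period. Whatever state the competitor is in, the switch leaves it at only a bounded disadvantage for the remaining stages. Since it cannot finish ahead, its lead at the time of the switch must have been bounded.

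Both ingredients are classical. That a stochastic matrix with a positive column shrinks the range of a vector goes back to Markov (see Seneta [1981]). Ross [1968] sets aside the mass on such a column to turn ergodicity into discounting, and related estimates appear in Morton and Wecker [1977] and Alden and Smith [1992]. Switching from one strategy to another is a standard device in turnpike theory and in reachability arguments, and bounded shortfall is the idea behind the "good" programs of Gale [1967]. Our contribution is to observe that these two devices, applied at one finite horizon, give the whole theorem. The later papers above are described only in outline, and our step-by-step comparison is with the original proof.

Section one sets up the model. Section two states the hypotheses and proves the theorem. Section three treats countable state spaces and concludes. An appendix shows that two conventions, implicit in the original proof and explicit here, cannot be dropped.

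## 1. Problem Formulation

### 1.1 Notation

We follow Hopp, Bean and Smith. There are $n$ states in each stage $k=0,1,\ldots$, and each state of each stage has its own set of actions. A policy $x_k$ assigns an action to every state of stage $k$. It determines a column vector of rewards $R_k(x_k)$ and a stochastic matrix of transition probabilities $P_k(x_k)$. A strategy is a sequence $x=(x_0,x_1,\ldots)$ of policies, and $X$ is the set of feasible strategies.

Since the available actions depend only on the stage and state, it is feasible to follow one strategy through a given stage and another thereafter. The original proof makes such switches too. We use no other property of $X$.

Let $0\le\alpha\le1$ be the discount factor. Put $T_k^j(x)=P_k(x_k)\cdots P_{j-1}(x_{j-1})$ for $j>k$, and $T_k^k(x)=I$. The vector of expected rewards from stages $k$ through $N$, indexed by the state in stage $k$, is

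$$V_k(x;N)=\sum_{j=k}^{N}\alpha^{j-k}\,T_k^j(x)R_j(x_j).$$

Vector inequalities and limits are componentwise, and $e$ denotes the vector of ones. A strategy $x^*$ is *average optimal* if

$$\liminf_{N\to\infty}\frac{V_0(x^*;N)-V_0(x;N)}{N}\ge0\quad\text{for all }x\in X.$$

### 1.2 Periodic Forecast Horizon Optimality

Write $x^*(M)$ for an optimal strategy at horizon $M$, so that $V_0(x^*(M);M)\ge V_0(x;M)$ for all $x\in X$.

**Definition:** A strategy $x^*$ is *PFH optimal* if $x^*(N_m)\to x^*$ along some sequence of horizons $N_m\to\infty$. The distance $\rho$ between two strategies is the sum of $2^{-(k+1)}$ over the stages $k$ in which their policies differ.

Strategies at distance less than $2^{-(N+1)}$ agree in stages $0,\ldots,N$. Thus, for every $N$, a PFH optimal strategy agrees through stage $N$ with $x^*(M)$ for some $M>N$.

## 2. Bounded Influence

### 2.1 Assumptions

Let $X^*\subseteq X$ be the set of potentially optimal strategies of Hopp, Bean and Smith, which may be all of $X$. It is understood to contain the finite horizon optima $x^*(M)$, to which the original proof also applies the bounds below. Define

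$$c(P)=1-\max_s\min_i p_{is},\qquad a_0=\sup_{x\in X^*}\sup_k c(P_k(x_k)).$$

For $x\in X^*$, each matrix $P_k(x_k)$ therefore has a column whose entries are all at least $1-a_0$. The column may depend on both $x$ and $k$. The hypotheses of the original theorem are as follows.

(1) $\alpha a_0<1$.

(2) Every action set is finite.

(3) $\bar R=\sup_{x\in X^*}\sup_k\max_i|R_k^i(x_k)|$ is finite.

(4) $(X,\rho)$ is compact.

We need only (1) and (3). Neither restricts the rewards or transitions of strategies outside $X^*$.

### 2.2 Average Optimality

**Theorem 1:** Assume (1) and (3), and let $B=2\bar R/(1-\alpha a_0)$. If $x^*$ is PFH optimal, then

$$V_0(x;N)-V_0(x^*;N)\le\alpha^{N+1}B\,e\quad\text{for all }x\in X\text{ and }N\ge0. \tag{2.1}$$

In particular, $x^*$ is average optimal.

**Proof:** Fix $x$ and $N$. Choose $M>N$ such that $y=x^*(M)$ agrees with $x^*$ through stage $N$. The vectors $v_k=V_k(y;M)$ satisfy

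$$v_k=R_k(y_k)+\alpha P_k(y_k)v_{k+1},\qquad v_{M+1}=0.$$

We claim that the entries of each $v_k$ lie in an interval of length $B$. This is clear for $v_{M+1}$. Suppose that the entries of $v_{k+1}$ lie in such an interval $J$. Every row of $P_k(y_k)$ consists of mass $1-a_0$ on a common state $s$ and further nonnegative mass totaling $a_0$. So every entry of $P_k(y_k)v_{k+1}$ lies in $(1-a_0)v_{k+1}^s+a_0J$. The entries of $v_k$ then lie in an interval of length $2\bar R+\alpha a_0B=B$, which proves the claim.

Now follow $x$ through stage $N$ and $y$ thereafter. At horizon $M$ this earns no more than $y$ does. That is,

$$V_0(x;N)+\alpha^{N+1}T_0^{N+1}(x)\,v_{N+1}\ \le\ V_0(y;N)+\alpha^{N+1}T_0^{N+1}(y)\,v_{N+1}. \tag{2.2}$$

The entries of $T_0^{N+1}(x)v_{N+1}$ and $T_0^{N+1}(y)v_{N+1}$ are weighted averages of the entries of $v_{N+1}$, so they differ by at most $B$. Since $V_0(y;N)=V_0(x^*;N)$, this gives (2.1). Dividing by $N$ and letting $N\to\infty$ gives average optimality. ∎

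The original argument sends $M$ to infinity before making its comparison, and so must first prove that relative values converge uniformly. In (2.2) the horizon stays fixed, and a bound on the range of one vector is enough. The estimates on matrix products, the uniform convergence theorem and the stage-by-stage exchange of policies all drop out. Optimality is invoked once, and only from stage $0$.

The bound (2.1) also covers the discounted case, which Hopp, Bean and Smith treat separately in their Theorem 2.

**Corollary 2:** Assume (1) and (3), and let $x^*$ be PFH optimal.

(a) For every $N$, $\;0\le V_0(x^*(N);N)-V_0(x^*;N)\le\alpha^{N+1}B\,e$.

(b) If $\alpha<1$, then $x^*$ is $\alpha$-optimal. That is, $\lim_N V_0(x^*;N)\ge\lim_N V_0(x;N)$ for every $x\in X$ for which the limits exist.

**Proof:** For (a), take $x=x^*(N)$ in (2.1) and use its optimality at horizon $N$. For (b), let $N\to\infty$ in (2.1). ∎

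## 3. Extensions and Conclusions

The argument adapts to countably many states, to a weaker mode of convergence, and to the coefficient

$$\tau_1(P)=\tfrac12\sup_{i,j}\sum_s|p_{is}-p_{js}|,$$

which for finite matrices never exceeds $c(P)$. The following result is of the type obtained by Bean, Smith and Lasserre.

**Theorem 3:** Let the state space be countable and the action sets arbitrary, and let all rewards be at most $\bar R<\infty$ in absolute value. Define $a_0$ with $\tau_1$ in place of $c$, and assume $\alpha a_0<1$. Suppose that finite horizon optima $x^*(N_m)$ exist, with $N_m\to\infty$, and that in each fixed stage and state the action of $x^*(N_m)$ equals that of $x^*\in X$ for all large $m$. Then (2.1) holds, and $x^*$ is average optimal.

**Proof:** Fix $x$ and $N$, take $M=N_m>N$, and put $y=x^*(M)$ and $v_k=V_k(y;M)$. Given two rows $p$ and $q$ of $P_k(y_k)$, remove the common mass $\min(p_s,q_s)$ at every state $s$. Each row retains mass $\frac12\sum_s|p_s-q_s|\le a_0$. Hence, if the entries of $v_{k+1}$ lie in an interval of length $B$, any two entries of $P_k(y_k)v_{k+1}$ differ by at most $a_0B$. The claim in the proof of Theorem 1 follows as before, and (2.2) gives

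$$V_0(x;N)-V_0(x^*(N_m);N)\le\alpha^{N+1}B\,e.$$

It remains to show that $V_k(x^*(N_m);N)\to V_k(x^*;N)$ componentwise as $m\to\infty$. Both sides vanish for $k=N+1$. In a fixed state of stage $k$, the reward and transition row of $x^*(N_m)$ eventually equal those of $x^*$. Bounded convergence therefore carries the assertion from $k+1$ to $k$. The case $k=0$ yields (2.1). ∎

In both theorems, discounting and ergodicity serve only to bound the advantage of one state over another under a finite horizon optimal strategy. Such a bound, uniform in the stage and the horizon, is already sufficient for average optimality. Convergence of the relative values is not needed.

## APPENDIX

The examples below concern the conventions of Sections 1.1 and 2.1. They are not used in the proofs. In both, $\alpha=1$.

**Example 1.** *The theorem fails for an arbitrary compact set $X$ in which switching is infeasible.*

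There is one state, and the actions $0$, $1$ and $3$ each pay their own label. For $m\ge1$, let $z^m$ consist of $m$ zeros, then $m$ threes, then zeros forever. Let $X$ consist of the $z^m$ together with $000\ldots$ and $111\ldots$. This set is compact because $z^m\to000\ldots$, and assumptions (1) through (4) hold with $X^*=X$, $a_0=0$ and $\bar R=3$.

Over stages $0,\ldots,2m-1$, the strategy $z^m$ earns $3m$ and every other member of $X$ earns less. Hence $000\ldots$ is PFH optimal. Comparison with $111\ldots$ shows that it is not average optimal.

**Example 2.** *The theorem fails if $X^*$ is taken to contain only the PFH optimal strategies.*

There are two states. State 2 has one action, which pays nothing and leads to each state with probability $1/2$. In state 1 of stage $k$, action $W$ pays nothing and stays in state 1, while action $C$ pays $2^k$ and leads to state 2.

At horizon $M$, let $d_k$ be the optimal value of state 1 less that of state 2 in stage $k$. Then $d_M=2^M$. If $d_{k+1}=2^{k+1}$, then $W$ is strictly better than $C$ in stage $k$, and $d_k=d_{k+1}/2=2^k$. Starting from state 1, an optimal strategy must therefore use $W$ in stages $0,\ldots,M-1$. So $WWW\ldots$ is the only PFH optimal strategy. Its rewards are zero and its transition matrices have $c=1/2$, so (1) through (4) hold with $X^*=\{WWW\ldots\}$.

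Under $CCC\ldots$, the probability $q_k$ of being in state 1 satisfies $q_{k+1}=(1-q_k)/2$. Hence $q_k\ge1/4$ for $k\ge2$, and the expected reward in each such stage is at least $1$. Thus $WWW\ldots$ is not average optimal.
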